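\documentclass[11pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbf{F}}
\DeclareMathOperator{\supp}{supp}
\newcommand{\ve}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\abs}[1]{\lvert #1 \rvert}

\begin{document}

\title[A short proof of the $\ell^p$ Donoho--Stark principle]{A short proof of the $\ell^p$ Donoho--Stark uncertainty principle for special $k$-Hadamard operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{42A38, 15B34, 94A12}
\keywords{Donoho--Stark uncertainty principle, approximate support, $k$-Hadamard matrices}

\begin{abstract}
Ayoush recently proved a Donoho--Stark inequality for $\ell^p$-approximate supports, valid for special $k$-Hadamard operators and $1\le p\le2$, by treating two overlapping ranges of $p$ with different methods. We give one short argument for the whole range, with the same constant, which uses only H\"older's inequality and the triangle inequality. We also simplify the proof of the companion theorem, that the inequality fails for $p>1$ without the speciality condition: tensor powers of a single family of sign matrices are counterexamples for all such $p$.
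\end{abstract}

\maketitle

\section{Introduction}

Donoho and Stark \cite{DS} showed that a non-zero function $f\colon\Z_n\to\C$ and its Fourier transform cannot both be sparse:
\[
\abs{\supp(f)}\,\abs{\supp(\widehat f)}\ge n .
\]
They also showed that this phenomenon is stable when a small part of each function is discarded. To describe the stability we use the following notion, in which $[n]=\{0,\dots,n-1\}$ and $P_E$ is the projection onto the coordinates in $E$.

\begin{definition}
Let $p\ge1$ and $\ve\in[0,1]$. A non-zero vector $v\in\C^n$ is \emph{$(p,\ve)$-supported on $E\subseteq[n]$} when $\norm{P_{E^c}v}_p\le\ve\norm v_p$. The least cardinality of such a set $E$ is denoted by $\abs{\supp^p_\ve(v)}$.
\end{definition}

Wigderson and Wigderson \cite{WW} found that in many results of this kind the Fourier transform can be replaced by any matrix from the class below.

\begin{definition}
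Given $k>0$, a complex matrix $A$ is called \emph{$k$-Hadamard} when its entries have modulus at most $1$ and $A^*A$ has an inverse with $\norm{(A^*A)^{-1}}_{\infty\to\infty}\le1/k$. It is called \emph{special} when, in addition, it is square and $A^*A=kI$.
\end{definition}

For $\ve+\eta\le1$, they bounded $\abs{\supp^p_\ve(v)}\,\abs{\supp^p_\eta(Av)}$ from below by $k(1-\ve-\eta)^p$ in two cases: for $p=1$ and all $k$-Hadamard matrices, and for $p=2$ and the special ones (Theorems~3.17 and~3.20 in \cite{WW}). The remaining cases were settled by Ayoush \cite{Ay}, and our purpose is to give simpler proofs of the two main theorems of that paper. The first says that speciality cannot be dropped once $p>1$.

\begin{thm}[\cite{Ay}, Thm.~1.7]\label{thm:neg}
Fix $1<p\le2$ and $\Phi\colon(0,\infty)\to(0,\infty)$ with $\lim_{k\to\infty}\Phi(k)=\infty$. Then one can find $k>0$, a square $k$-Hadamard matrix $A$, a vector $v\ne0$ and $\ve,\eta\ge0$ with $\ve+\eta\le1$ for which
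\begin{equation}\label{eq:fail}
\abs{\supp^p_\ve(v)}\,\abs{\supp^p_\eta(Av)}<\Phi(k)\,(1-\ve-\eta)^p .
\end{equation}
\end{thm}

The counterexample in \cite{Ay} is a bordered block-diagonal sum of Fourier matrices, with several parameters tuned to $p$. In Section~\ref{sec:neg} we use instead tensor powers of $2I-J$, where $J$ is the all-ones matrix. Up to the signs of its columns, $2I-J$ already appears among the small examples in Section~6.2 of \cite{Ay}, where its parameter $k$ stays bounded. We add only the observation that tensor powers make $k$ arbitrarily large.

Our main subject is the second theorem, the uncertainty principle itself.

\begin{thm}[\cite{Ay}, Thm.~1.8]\label{thm:pos}
Suppose that $A\in\C^{n\times n}$ is special $k$-Hadamard, $1\le p\le2$, and $\ve,\eta\ge0$ satisfy $\ve+\eta\le1$. Then each non-zero $v\in\C^n$ obeys
\[
\abs{\supp^p_\ve(v)}\,\abs{\supp^p_\eta(Av)}\ \ge\ k\,(1-\ve-\eta)^p .
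\]
\end{thm}

The only earlier proof known to us is the one in \cite{Ay}. For $p$ up to about $1.85$ it combines the Riesz--Thorin theorem with the methods of Donoho--Stark and Smith \cite{Smith}. For $p>5/3$ it passes to $\ell^2$-supports, applies an inequality of Landau and Pollak \cite{LP}, and finishes with a trigonometric inequality that involves numerical estimates.

The proof in Section~\ref{sec:pos} keeps the three-term decomposition of $v$ from the first of these arguments. The new step is to let a comparison of the normalized $\ell^p$ norms of $v$ and $Av$ decide which of the two vectors is decomposed. After this choice the three terms give the theorem at once. The second argument, all the auxiliary scalar inequalities and the interpolation of operators become unnecessary.

For completeness, Section~\ref{sec:large} recalls the example from \cite{Ay} which shows that the range of exponents in Theorem~\ref{thm:pos} cannot be enlarged.

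\begin{prop}[\cite{Ay}, Prop.~1.9]\label{prop:large}
For $2<p<\infty$ the conclusion of Theorem~\ref{thm:neg} holds with a special matrix $A$.
\end{prop}

In the last section we compare our argument with the earlier ones and note that it also covers rectangular matrices.

\section{Notation and preliminaries}

We write $e_0=(1,0,\dots,0)^{\top}$, $\mathbf 1=(1,\dots,1)^{\top}$ and $J=\mathbf 1\mathbf 1^{\top}$. The norm $\norm M_{\infty\to\infty}$ is the largest $\ell^1$ norm of a row of $M$. Since $\norm{x\otimes y}_p=\norm x_p\norm y_p$ for all vectors $x,y$ and all $p\ge1$, this operator norm is multiplicative under tensor products.

For $1\le p\le2$ let $p'$ be the conjugate exponent and put
\[
\alpha=\frac1p-\frac12=\frac12-\frac1{p'}\in\Bigl[0,\frac12\Bigr].
\]
For $x\in\C^n$ and non-empty $S\subseteq[n]$ we have
\begin{align}
\norm{P_Sx}_p&\le\abs S^{\alpha}\norm{P_Sx}_2,\label{eq:H1}\\
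\norm x_{p'}&\le\norm x_\infty^{2\alpha}\,\norm x_2^{1-2\alpha}.\label{eq:H2}
\end{align}
The first bound is H\"older's inequality. The second is an identity for $p=1$, and otherwise it restates $\sum_j\abs{x_j}^{p'}\le\norm x_\infty^{p'-2}\sum_j\abs{x_j}^2$.

\section{Proof of Theorem \ref{thm:neg}}\label{sec:neg}

For $n\ge4$ consider the symmetric $n\times n$ matrix and the vector
\[
B=2I-J,\qquad u=(n-3,-1,\dots,-1)^{\top}.
\]
We first repeat a computation from Section~6.2 of \cite{Ay}.

\begin{lem}\label{lem:B}
The entries of $B$ are $\pm1$, $B$ is invertible with $\norm{B^{-2}}_{\infty\to\infty}\le\frac12$, and $Bu=2(n-2)e_0$.
\end{lem}

\begin{proof}
The first claim is clear. From $J^2=nJ$ we get
\[
B^{-1}=\frac12\Bigl(I-\frac1{n-2}J\Bigr),\qquad
B^{-2}=\frac14\Bigl(I-\frac{n-4}{(n-2)^2}J\Bigr),
\]
so $\norm{B^{-2}}_{\infty\to\infty}\le\frac14\bigl(1+\frac{n(n-4)}{(n-2)^2}\bigr)\le\frac12$. The coordinates of $u$ sum to $-2$, hence $Bu=2u+2\cdot\mathbf 1=2(n-2)e_0$.
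\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
Fix an integer $d\ge1$ with $\Phi(2^d)>2^p$, and put
\[
A=B^{\otimes d},\qquad v=u^{\otimes d}.
\]
Since $(A^*A)^{-1}=(B^{-2})^{\otimes d}$, Lemma~\ref{lem:B} shows that $A$ is $2^d$-Hadamard and that $Av$ has exactly one non-zero coordinate. As $p>1$,
\[
\frac{\abs{v_0}^p}{\norm v_p^p}=\Bigl(1+\frac{n-1}{(n-3)^p}\Bigr)^{-d}\longrightarrow1\qquad(n\to\infty),
\]
so $v$ is $(p,\frac12)$-supported on $\{0\}$ for large $n$. With $k=2^d$, $\ve=\frac12$ and $\eta=0$, the left-hand side of \eqref{eq:fail} is $1$ and the right-hand side is $2^{-p}\Phi(2^d)>1$.
\end{proof}

\section{Proof of Theorem \ref{thm:pos}}\label{sec:pos}

Put $U=k^{-1/2}A$. Both $U$ and $U^*$ are unitary and have entries of modulus at most $k^{-1/2}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
\norm{U^*y}_\infty\le\Bigl(\frac{\abs S}k\Bigr)^{1/2}\norm y_2\qquad\text{whenever }\supp(y)\subseteq S.
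\end{equation}
We need one standard estimate, which follows from this by duality.

\begin{lem}\label{lem:res}
For every non-empty $S\subseteq[n]$ and every $x\in\C^n$,
\[
\norm{P_SUx}_2\le\Bigl(\frac{\abs S}k\Bigr)^{\alpha}\norm x_p .
\]
The same bound holds for $U^*$.
\end{lem}

\begin{proof}
Let $y=P_SUx$. H\"older's inequality, followed by \eqref{eq:H2}, \eqref{eq:CS} and $\norm{U^*y}_2\le\norm y_2$, gives
\[
\norm y_2^2=\langle x,U^*y\rangle\le\norm x_p\norm{U^*y}_{p'}\le\norm x_p\Bigl(\frac{\abs S}k\Bigr)^{\alpha}\norm y_2 .
\]
For the second claim, exchange $U$ and $U^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
We may assume that $\ve+\eta<1$. Let $v$ be $(p,\ve)$-supported on $E$ and let $w=Uv$ be $(p,\eta)$-supported on $\Sigma$; both sets are then non-empty. Writing $X=\abs E\abs\Sigma/k$, we have to show that $X^{1/p}\ge1-\ve-\eta$, so we may also assume that $X\le1$.

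Neither the hypotheses nor the conclusion change if $(U,v,E,\ve)$ is exchanged with $(U^*,w,\Sigma,\eta)$. Hence, without loss of generality,
\begin{equation}\label{eq:wlog}
\frac{\norm w_p}{\abs\Sigma^{\alpha}}\le\frac{\norm v_p}{\abs E^{\alpha}} .
\end{equation}
Since $v=U^*w$, we can write
\begin{equation}\label{eq:dec}
v=P_{E^c}v+P_EU^*P_\Sigma w+P_EU^*P_{\Sigma^c}w .
\end{equation}
The $\ell^p$ norm of the first term is at most $\ve\norm v_p$. For the second, \eqref{eq:CS} and Lemma~\ref{lem:res} give, as $\frac12+\alpha=\frac1p$,
\begin{equation}\label{eq:second}
\norm{P_EU^*P_\Sigma w}_p\le\abs E^{1/p}\Bigl(\frac{\abs\Sigma}k\Bigr)^{1/2}\norm{P_\Sigma Uv}_2\le X^{1/p}\norm v_p .
\end{equation}
For the third, \eqref{eq:H1}, Lemma~\ref{lem:res} for $U^*$, and then \eqref{eq:wlog} give
\begin{equation}\label{eq:third}
\norm{P_EU^*P_{\Sigma^c}w}_p\le\abs E^{\alpha}\Bigl(\frac{\abs E}k\Bigr)^{\alpha}\eta\norm w_p\le\eta X^{\alpha}\norm v_p\le\eta\norm v_p .
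\end{equation}
The triangle inequality in \eqref{eq:dec} now yields $1\le\ve+X^{1/p}+\eta$.
\end{proof}

\section{Proposition \ref{prop:large}: Exponents $p>2$}\label{sec:large}

The example is the one in Section~5 of \cite{Ay}.

\begin{proof}[Proof of Proposition~\ref{prop:large}]
The Fourier matrix $\F_n=(e^{-2\pi ijl/n})_{j,l\in[n]}$ is special $n$-Hadamard, and $v=\sqrt n\,e_0+\mathbf 1$ satisfies $\F_nv=\sqrt n\,v$. Thus both $v$ and $\F_nv$ are $(p,n^{1/p-1/2})$-supported on $\{0\}$. Take $n$ so large that $n^{1/p-1/2}\le\frac14$ and $\Phi(n)>2^p$. Then \eqref{eq:fail} holds with $A=\F_n$, $k=n$ and $\ve=\eta=\frac14$.
\end{proof}

\section{Further remarks}

\subsection{Relations to earlier proofs}

The decomposition \eqref{eq:dec} comes from the Donoho--Stark argument and is used in Proposition~4.3 of \cite{Ay}. The bound \eqref{eq:second} is due to Smith for the Fourier transform (Theorem~3.1 in \cite{Smith}) and to Ayoush for special matrices (Lemma~4.2 in \cite{Ay}). Lemma~\ref{lem:res} is the basic $(p,2)$ restriction estimate, valid for every set. It is usually read off from the Hausdorff--Young inequality, but the target space $\ell^2$ allows the direct proof given above. For the use of restriction estimates in finite uncertainty principles see Iosevich and Mayeli \cite{IM}.

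The essential difference lies in the third term. In \cite{Ay} the norm $\norm w_p$ is controlled through the concentration of $w$ on $\Sigma$, which leads to the coefficient
\[
\frac{\eta}{(1-\eta^p)^{1/p}}\,X^{2\alpha}
\]
in place of $\eta X^\alpha$ in \eqref{eq:third}. For fixed $X$ and $\eta>0$ this exceeds $\eta$ when $p$ is close to $2$, and a second method is needed there. The symmetry between $v$ and $w$ is also used in \cite{Ay}, to arrange that $\eta\le\ve$. We use it to obtain \eqref{eq:wlog} instead, which controls $\norm w_p$ without the factor $(1-\eta^p)^{-1/p}$. At the endpoints $p=1$ and $p=2$ the intermediate estimates of \cite{Ay} are sharper than Theorem~\ref{thm:pos} (Remarks~4.4 and~4.8 there); we do not reprove those refinements.

\subsection{Rectangular matrices}

Besides the bound on the entries, Section~\ref{sec:pos} uses only that $U$ and $U^*$ are contractions in the $\ell^2$ norm, that $w=Uv$, and that $v=U^*w$. These conditions are symmetric in $(U,v)$ and $(U^*,w)$, and they follow from $U^*U=I$ and the definition of $w$. Therefore Theorem~\ref{thm:pos} holds, with the same proof, for every $k$-Hadamard matrix $A\in\C^{m\times n}$ with $A^*A=kI$, whether or not it is square.

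\end{document}
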